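# How many resonances can a passive generalized cable have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized cable theory, a passive dendrite in a diffusive (Warburg) medium transmits voltage best at a nonzero frequency. This resonance was found numerically in ball-and-stick models. We ask how many resonances the voltage transfer of a finite tree can have, and how much signal they cost. For closed-circuit models with media made of constant-phase elements in series, we prove that there is at most one if the signal path has no side branch, or if the neuron is electrically homogeneous. Among single constant-phase elements, only the Warburg element gives all homogeneous trees the same resonance, at exactly $1/(2\pi\tau_m)$. When side branches may have arbitrary sizes and membrane time constants, a tree in a uniform Warburg medium can instead approximate any positive continuous amplitude profile on a compact band, up to a constant factor. The least attenuation, in decibels, needed for $N$ resonances of fixed depth in a fixed band is $e^{\gamma N}$ up to factors polynomial in $N$. The rate $\gamma$ is an explicit ratio of elliptic integrals, and no resistive-capacitive medium improves it. In all such media, a resonance of quality factor $Q$ transmits at most a fraction $2^{-Q^2}$ of the voltage, and this bound is sharp.

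## I. Introduction

A passive dendrite in a resistive medium is a low-pass filter, and neuronal resonance is usually attributed to voltage-gated channels [1,2]. Bédard and Destexhe [3] extended cable theory to media with frequency-dependent impedance, and found that a Warburg impedance produces a resonance without such channels. They simulated a ball-and-stick neuron, suggested that the resonance frequency is independent of cell size, and left branched morphologies open. A similar peak appears in simulated magnetic fields [4], and a different passive mechanism was proposed in [5]. Whether tissue has such impedances is disputed [6,7], so it is useful to know exactly what the theory predicts.

These studies do not say whether a single broad peak is all that the theory allows. The formalism of [3] accepts any tree, with different parameters in each compartment. Could a passive neuron then select several rhythms at once, or select one rhythm sharply?

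The closest mathematical results concern lumped resistor-capacitor (RC) networks. Such networks can approximate arbitrary amplitude responses at the expense of a constant loss [8], and the transfer functions of RC ladders are classical [9]. Those constructions place resistors and capacitors freely. In a neuron, the frequency dependence of each element is imposed by the medium and the membrane.

In this paper, we show that in closed-circuit models with series constant-phase media, a second resonance requires both side branches and heterogeneity. We then show that these two ingredients together allow any number of resonances. Finally, we determine the exact exponential rate at which the attenuation must grow with their number. To our knowledge, this rate is also new for RC ladders.

## II. Methods

A neuron is a finite tree of cylindrical compartments with sealed ends. Parameters are constant within each compartment. Isopotential compartments, such as a soma, may be attached at the nodes.

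A voltage is imposed at a point $P_{in}$ and read at another point $P_{out}$. Only the part of the tree on the side of $P_{out}$ matters. Let $s=i\omega$, let $x$ increase towards $P_{in}$, and let $I$ be the axial current flowing away from $P_{in}$. The generalized cable equations [3] are

$$\frac{dV}{dx}=zI,\qquad \frac{dI}{dx}=yV, \tag{1}$$

with $V$ continuous and current conserved at the nodes. With $y_m=(1+s\tau_m)/r_m$, there are two configurations:

- *Closed circuit:* $V=V_m$, $z=z_i+z_e$ and $y=y_m$.
- *Open circuit:* $V=V_i$, $z=z_i$ and $1/y=1/y_m+z_e^{(m)}$.

In both, $zy$ is the parameter $\kappa_\lambda^2$ of [3]. In the open circuit, $V_i=(1+z_e^{(m)}y_m)V_m$, so our formulation agrees with the one in terms of $V_m$ whenever $z_e^{(m)}y_m$ is uniform. The admittance of an isopotential compartment has the same form as $y$.

The transfer function and the attenuation are

$$F_T=\frac{V(P_{out})}{V(P_{in})},\qquad A=-\ln|F_T|.$$

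A *resonance* is a strict local maximum of $|F_T|$ on $0<\omega<\infty$. We put $t=\ln\omega$, and primes denote $d/dt$.

We use two classes of impedances. A *power-law* impedance is a finite series combination of constant-phase elements,

$$z(s)=\sum_j w_j s^{-\alpha_j},\qquad w_j>0,\quad 0\le\alpha_j\le1. \tag{2}$$

The exponents $0$, $1/2$ and $1$ give resistive, diffusive and purely capacitive media. A *relaxational* impedance is a Stieltjes function,

$$z(s)=z_\infty+\int_{[0,\infty)}\frac{d\nu(b)}{s+b},\qquad z_\infty\ge0,\quad\nu\ge0. \tag{3}$$

This is the class of RC impedances and their limits. It contains (2), $1/y_m$, and all their series and parallel combinations. A neuron is relaxational if every $z$ and $1/y$ is.

We use the following facts [10, Chaps. 6 and 7]. A nonzero function is the reciprocal of a Stieltjes function if and only if it is a *complete Bernstein function* (CBF),

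$$Y(s)=cs+\int_{[0,\infty)}\frac{s}{s+b}\,d\sigma(b),\qquad c\ge0,\quad\sigma\ge0. \tag{4}$$

The measures in (3) and (4) integrate $1/(1+b)$. Both classes are convex cones, closed under finite pointwise limits on $s>0$, and their members are analytic off $(-\infty,0]$.

## III. Results

We first express the attenuation as an integral along the signal path. We then treat neurons with at most one resonance, neurons with many, and the cost of selectivity.

### A. The attenuation of a tree

The following is the cable version of a classical property of RC ladders.

**Lemma 1.** *In a relaxational neuron, the downstream admittance $Y=I/V$ is a CBF at every point, and*

$$F_T=e^{-\Psi},\qquad \Psi(s)=\int_{P_{out}}^{P_{in}}z\,Y\,dx. \tag{5}$$

*Proof.* We work from the tips towards $P_{in}$. Admittances add at nodes. For $s>0$, a cylinder of length $l$ acts on $Y$ as the limit of $n$ repetitions of the two maps

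$$Y\mapsto Y+yl/n,\qquad Y\mapsto(1/Y+zl/n)^{-1},$$

by the Lie product formula. Both maps preserve CBFs.

The identity $I=YV$ extends analytically off $(-\infty,0]$. A nonzero solution of (1) cannot have $V=I=0$, so $V$ never vanishes. Integrating $d\ln V/dx=zY$ gives (5). ∎

### B. Neurons with at most one resonance

#### 1. Heterogeneous cables without side branches

We say that there is *no side branch* if the relevant part of the neuron consists of the path from $P_{in}$ to $P_{out}$, possibly carrying isopotential compartments. A cable continuing past $P_{out}$ counts as a side branch.

**Theorem 1.** *Consider a closed-circuit neuron with no side branch. Each compartment may have its own geometry, its own $r_m$ and $\tau_m$, and its own power-law impedance. Then $A$ is a convex function of $\ln\omega$, so there is at most one resonance.*

*Proof.* Write $\bar z=z_1+iz_2$ and $y=y_1+iy_2$, where the bar denotes complex conjugation. Each of $z_1,z_2,y_1,y_2$ is a nonnegative combination of powers of $\omega$. Put $U=|V|^2$, $J=|I|^2$ and $\bar VI=W_1+iW_2$. Equation (1) gives

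$$\begin{aligned}
dU/dx&=2z_1W_1+2z_2W_2, & dW_1/dx&=y_1U+z_1J,\\
dJ/dx&=2y_1W_1+2y_2W_2, & dW_2/dx&=y_2U+z_2J.
\end{aligned}$$

This linear system has no negative coefficient. An isopotential compartment acts as the same system with $z=0$ over a unit length.

Start from $(U,W_1,W_2,J)=(1,0,0,0)$ at the sealed output end, and expand each matrix exponential in its power series. Then $U(P_{in})=e^{2A}$ is a convergent sum of terms $ce^{\lambda t}$ with $c\ge0$ and $\lambda$ real. By Hölder's inequality, its logarithm is convex in $t$. ∎

#### 2. Homogeneous trees

We call a neuron *homogeneous* if $\tau_m$ is uniform and all the $z$ are constant multiples of one power-law function $\zeta(s)$. In the open circuit, we require the same of all the $z_e^{(m)}$. Lengths, radii and branching are arbitrary. Both fully diffusive models of [3] are of this type. Define

$$q=(1+s\tau_m)\,\zeta(s)=u+iv .$$

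**Theorem 2.** *A homogeneous neuron has at most one resonance. Suppose in addition that $\zeta$ has an exponent in $(0,1)$. Then $u$ has a unique minimum $\omega_u$, $v$ has a unique zero $\omega_v$, and there is exactly one resonance $\omega_r$, which is the global maximum of $|F_T|$. Moreover:*

*(a) If $\omega_u=\omega_v$, then $\omega_r$ equals this value for every tree and every pair of points.*

*(b) Otherwise, $\omega_r$ lies strictly between $\omega_u$ and $\omega_v$. It then depends on morphology, already through the length of a sealed closed-circuit cylinder.*

*Proof.* Take $\tau_m=1$. Dividing all impedances by $\zeta$ leaves the voltages unchanged. Each $z$ becomes a constant, and each $1/y$ becomes $r_m/q+b$ with $b\ge0$. Lemma 1, applied in the variable $q$, shows that $\Psi$ is a nonzero CBF of $q$.

We have $\Psi(0+)=0$, because all admittances vanish at $q=0$. As $q\to+\infty$, the transfer matrix of each cylinder is bounded by $e^{O(\sqrt q)}$ and each side admittance is $O(q)$, so $\Psi=O(\sqrt q)$. Hence (4) has neither a constant nor a linear term:

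$$\Psi=\int_{(0,\infty)}\frac{q}{q+\mu}\,d\sigma(\mu),\qquad\sigma\ne0 .$$

With $X=u+\mu$ and $M=X^2+v^2$, differentiation gives

$$A'=\int\frac{u'X^2+v\,(2Xv'-u'v)}{M^2}\,\mu\,d\sigma(\mu). \tag{6}$$

Now $q=\sum_kc_ks^{\lambda_k}$ with $c_k>0$ and $|\lambda_k|\le1$. Thus $u>0$, $u$ is convex in $t$, $v'>0$, and

$$uv'-u'v=\tfrac12\sum_{j,k}c_jc_k\,e^{(\lambda_j+\lambda_k)t}(\lambda_k-\lambda_j)\sin\frac{\pi(\lambda_k-\lambda_j)}2\ \ge0 .$$

It follows that $2Xv'-u'v>0$. So $A'$ is a combination of $u'$ and $v$ with strictly positive coefficients.

If all exponents of $\zeta$ are $0$ or $1$, then $u$ is constant. In that case $A'$ has the sign of $v$, which changes at most once.

Otherwise, $u$ is strictly convex and tends to infinity at both ends, while $v$ increases from $-\infty$ to $+\infty$. Hence $A'<0$ below both $\omega_u$ and $\omega_v$, and $A'>0$ above both. This proves (a).

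If $\omega_u\ne\omega_v$, these strict signs also hold at the two endpoints. Appendix A shows that $A'$ has only one zero between them. For a sealed cylinder of normalized length $l$,

$$A=\ln|\cosh(l\sqrt q)|,\qquad A'=\tfrac12l^2u'+O(l^4)$$

locally uniformly in $t$. Thus $\omega_r$ tends to $\omega_u$ as $l\to0$ without ever being equal to it, which proves (b). ∎

*Single constant-phase element.* For $\zeta\propto s^{-\alpha}$ with $0<\alpha<1$,

$$\omega_v\tau_m=\tan\frac{\pi\alpha}2,\qquad \omega_u\tau_m=\frac{\alpha}{1-\alpha}\cot\frac{\pi\alpha}2 .$$

These agree exactly when $\cos\pi\alpha=1-2\alpha$. The cosine is strictly concave on $(0,1/2)$ and strictly convex on $(1/2,1)$, so the only solution is $\alpha=1/2$. The Warburg law is therefore the only one of these laws whose resonance ignores morphology, and it resonates at $1/(2\pi\tau_m)$. Table I compares this value with the published simulations.

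| $\tau_m$ (ms) | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| Simulated in [3] (Hz) | 83 | 54 | 40 | 30 | 25 | 20 | 18 | 8 |
| $1/(2\pi\tau_m)$ (Hz) | 79.6 | 53.1 | 39.8 | 31.8 | 26.5 | 19.9 | 15.9 | 8.0 |

*Table I. Resonance frequencies of fully diffusive models.*

*Resistance in series with a Warburg element.* Here $\omega_u=1/\tau_m$ and $v(\omega_u)>0$, so case (b) applies. The resonance lies below $1/(2\pi\tau_m)$ and depends on cable length. The size independence suggested in [3] thus holds for the fully diffusive models, but fails for the mixed closed-circuit ones.

### C. Neurons with many resonances

We now allow both side branches and heterogeneity. A *Warburg tree* is a closed-circuit neuron in which a cylinder of radius $a$ has

$$z=(w_i/a^2+w_e)\,s^{-1/2},\qquad y=2\pi aC_m\,(s+1/\tau_m).$$

The constants $w_i>0$, $w_e\ge0$ and $C_m>0$ are fixed. Only the geometry and the leak conductance, that is $\tau_m$, vary between compartments, and no bounds are placed on them.

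**Theorem 3.** *Let $H$ be a positive continuous function on a band $E=[\omega_a,\omega_b]\subset(0,\infty)$, and let $\varepsilon>0$. There are a Warburg tree and a constant $G>0$ such that*

$$e^{-\varepsilon}H\le G\,|F_T|\le e^{\varepsilon}H\quad\text{on }E.$$

The tree is a trunk bearing spine-like branches, each made of a neck and a head. The proof is in Appendix B.

### D. The cost of selectivity

The factor $G$ can be very large. To bound it from below, multiply (3) by (4) and take real parts. At each point of the path, $\operatorname{Re}(zY)$ is then a positive mixture of the functions

$$k(\omega)=\frac{\omega^2}{(\omega^2+b_1^2)(\omega^2+b_2^2)}\quad\text{and}\quad k(\omega)=\frac{\omega^2}{\omega^2+b_1^2},\qquad b_1,b_2\ge0. \tag{7}$$

Each $\ln k$ is concave in $t$, with slope in $[-2,2]$. Hence $|k'|\le2k$ and $k''\le k'^2/k\le4k$. By Lemma 1, every relaxational neuron satisfies

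$$A\ge0,\qquad|A'|\le2A,\qquad A''\le4A. \tag{8}$$

#### 1. One sharp resonance

Suppose a resonance $\omega_r$ has half-power frequencies $\omega_-<\omega_r<\omega_+$. Its quality factor is $Q=\omega_r/(\omega_+-\omega_-)$.

**Theorem 4.** *In a relaxational neuron, $|F_T(\omega_r)|\le2^{-Q^2}$. For every $Q>0$, equality is approached by unbranched cables with resistive and capacitive media.*

*Proof.* Let $A_r=A(\omega_r)$ and $t_r=\ln\omega_r$. Since $A'(t_r)=0$, (8) gives

$$A(t)=A_r\cosh2(t-t_r)+\tfrac12\int_{t_r}^t\sinh\big(2(t-r)\big)\,(A''-4A)(r)\,dr\ \le\ A_r\cosh2(t-t_r).$$

At $\omega_\pm$ we have $A=A_r+\frac12\ln2$. Let $\Delta$ be the smaller of the two numbers $|\ln(\omega_\pm/\omega_r)|$. Then $4A_r\sinh^2\Delta\ge\ln2$ and $1/Q\ge2\sinh\Delta$. Hence $A_r\ge Q^2\ln2$.

For sharpness, put $b=\sqrt{A_r/n}$. Chain $n$ voltage dividers with transfer $1/(1+bs)$ and $n$ with transfer $1/(1+b/s)$. By the first two steps of Appendix B, with $\tau_m\to\infty$ and $\tau_m\to0$ respectively, their product is a limit of unbranched cables. As $n\to\infty$, the attenuation tends to $A_r\cosh2t$, which gives equality. The approximating attenuations are convex by Theorem 1, so their minima and half-power points converge. ∎

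For example, $Q=3$ already requires a 512-fold attenuation at the peak.

#### 2. Many resonances

We say that a neuron has *$N$ resonances of depth $\delta$ in $E$* if there are points $\omega_0<\dots<\omega_{2N}$ in $E$ such that $A$ is lower by at least $\delta$ at each odd-indexed point than at both its neighbors. Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus, and set

$$\gamma=\frac{2\pi K(\rho)}{K(\sqrt{1-\rho^2})},\qquad\rho=\frac{\omega_a}{\omega_b}\in(0,1). \tag{9}$$

**Theorem 5.** *There are constants $c,C>0$, depending only on $\rho$, with the following properties for all $N\ge1$ and $\delta>0$.*

*(a) Every relaxational neuron with $N$ resonances of depth $\delta$ in $E$ satisfies*

$$\min_EA\ \ge\ c\,\delta\,N^{-3}e^{\gamma N}.$$

*(b) Some Warburg tree with $N$ resonances of depth $\delta$ in $E$ satisfies*

$$\max_EA\ \le\ C\,\delta\,N^{3}e^{\gamma N}.$$

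The proof is in Appendix C. Since $A$ is already a logarithm, the best possible transmission at fixed $\delta$ is doubly exponentially small:

$$|F_T|=\exp\!\big(-e^{\gamma N+O(\ln N)}\big)\qquad(N\to\infty).$$

For wide bands, $\gamma\approx\pi^2/\ln(4\omega_b/\omega_a)$. The factor $e^\gamma$ is about 5.2 for the band 1–100 Hz, and about 17 for 5–40 Hz.

## IV. Discussion

We have shown that the single peak found in [3] has two independent explanations. In closed-circuit power-law models, it survives arbitrary heterogeneity along an unbranched path, and it survives arbitrary branching in a homogeneous neuron. When both are present, even a uniform Warburg medium allows any amplitude profile on a band, up to scale.

The results also give an experimental prediction. A homogeneous, fully diffusive neuron must resonate at $1/(2\pi\tau_m)$ between any two recording sites, whatever its shape. For any other single constant-phase element with exponent in $(0,1)$, the peak depends on morphology but stays in an explicit interval.

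Theorems 4 and 5 limit the use a neuron can make of these effects. Sharp or numerous resonances require large attenuation in every relaxational medium. A measured voltage ratio above $2^{-Q^2}$ at a resonance would exclude all relaxational tree models at once, without any knowledge of the morphology.

Several restrictions should be kept in mind. We studied voltage ratios, and the results do not concern input impedances. Theorem 2 does not cover open circuits whose inner and outer media follow different laws. The trees of Theorems 3 and 5(b) use very wide ranges of radii and time constants, and we do not claim that they are anatomically realistic. How many resonances are possible when the ratio of the largest to the smallest $\tau_m$ is bounded remains open.

## Appendices

### Appendix A: Uniqueness of the resonance in a homogeneous tree

We keep $\tau_m=1$ and show that (6) has at most one zero between $\omega_u$ and $\omega_v$. Replacing $t$ by $-t$ and every exponent $\alpha$ by $1-\alpha$ conjugates $q$, which leaves $A$ unchanged. We may therefore assume $\omega_v<\omega<\omega_u$. On this interval, $v>0$ and $p:=-u'>0$.

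Equation (6) becomes

$$\frac{A'}p=\int(g+h)\,\mu\,d\sigma,\qquad g=\frac{2Xvv'}{pM^2},\quad h=\frac{v^2-X^2}{M^2}.$$

We will show that $g'>2pg/u$ and $h'\ge2ph/u$. Since $u'=-p$, the function $u^2A'/p$ is then strictly increasing, which proves the claim.

Put $\xi=2\omega/\pi$. With $\phi=\pi\alpha/2$, a term $s^{-\alpha}$ of $\zeta$ contributes, up to its weight,

$$u_\alpha=\omega^{-\alpha}(\cos\phi+\omega\sin\phi),\qquad v_\alpha=\omega^{-\alpha}(\omega\cos\phi-\sin\phi).$$

*Step 1: the real part.* Let $p_\alpha=-u_\alpha'$. It vanishes for $\alpha=0$ and $\alpha=1$. For $0<\alpha<1$,

$$p_\alpha=\alpha\,\omega^{-\alpha}(1-\xi_\alpha)\cos\phi,\qquad \xi_\alpha=\frac{(1-\alpha)\,\omega\tan\phi}{\alpha}\ \ge\ \xi,$$

because $\sin\phi\ge\alpha$ and $\cos\phi\le\pi(1-\alpha)/2$. Some $p_\alpha$ is positive, so $\xi<1$.

For each term with $p_\alpha>0$, direct calculation gives

$$\frac{u_\alpha''}{p_\alpha}=\alpha+\frac{\xi_\alpha}{1-\xi_\alpha},\qquad
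\frac{p_\alpha}{u_\alpha}=\frac{1-\xi_\alpha}{1/\alpha+\xi_\alpha/(1-\alpha)}\le\min\Big(\alpha,\ \frac{1-\sqrt\xi}{1+\sqrt\xi}\Big).$$

The last bound uses $1/\alpha+\xi/(1-\alpha)\ge(1+\sqrt\xi)^2$. In particular,

$$u_\alpha''\ge \frac{p_\alpha^2}{u_\alpha}+\frac{\xi}{1-\xi}\,p_\alpha .$$

We sum over these terms with their weights and apply the Cauchy–Schwarz inequality. The other terms have $u_\alpha''\ge0$, $u_\alpha>0$ and $p_\alpha\le0$. Therefore

$$u''\ge\frac{p^2}u+\frac{\xi\,p}{1-\xi},\qquad \frac pu\le\frac{1-\sqrt\xi}{1+\sqrt\xi},$$

and hence

$$\frac{u''}p-\frac{2p}u\ \ge\ \frac{2\sqrt\xi-1}{1-\xi}. \tag{A1}$$

*Step 2: the imaginary part.* We have

$$\omega^{\alpha}(v_\alpha''+v_\alpha'-v_\alpha)=\big((1-\alpha)^2-\alpha\big)\omega\cos\phi+\big(1+\alpha(1-\alpha)\big)\sin\phi\ \ge\ \sin\phi-\alpha\omega\cos\phi .$$

The right side is nonnegative because $\alpha\omega\le\phi$. Thus $v''\ge v-v'$, and

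$$\frac{v'}v+\frac{v''}{v'}\ \ge\ \frac{v'}v+\frac v{v'}-1\ \ge\ 1. \tag{A2}$$

Write $\bar\zeta=\zeta_1+i\zeta_2$ with $\zeta_1,\zeta_2\ge0$. Then $u=\zeta_1+\omega\zeta_2$, $v=\omega\zeta_1-\zeta_2$ and $v'\le\omega\zeta_1+\zeta_2$. Also $M\ge|q|^2=(1+\omega^2)|\zeta|^2$. Consequently

$$v\le\omega u<\sqrt3\,u,\qquad\frac{4vv'}M\le\frac{4\omega^2}{1+\omega^2}\le2\omega=\pi\xi. \tag{A3}$$

*Step 3: the function $g$.* Using $X'=-p$, we find

$$\frac{g'}g-\frac{2p}u=\Big(\frac{v'}v+\frac{v''}{v'}\Big)+\Big(\frac{u''}p-\frac{2p}u\Big)-\frac{4vv'}M+\frac{p\,(3X^2-v^2)}{XM}.$$

The last term is positive by (A3). With $r=\sqrt\xi$, (A1)–(A3) bound the rest from below by

$$1+\frac{2r-1}{1-r^2}-\pi r^2=\frac{r\,\big[2-(1+\pi)r+\pi r^3\big]}{1-r^2}.$$

The bracket is smallest at $r^2=(1+\pi)/(3\pi)$, where it exceeds $0.16$. Since $g>0$, we obtain $g'>2pg/u$.

*Step 4: the function $h$.* Here

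$$h'-\frac{2p}uh=\frac{2vv'(3X^2-v^2)}{M^3}+\frac p{M^2}\Big[2X+(X^2-v^2)\Big(\frac2u-\frac{4X}M\Big)\Big].$$

The first term is positive by (A3). For the bracket there are two cases.

- If $X\ge v$, we use $M\ge Xu$, so that $2/u\ge2X/M$. The bracket is at least $2X-2X(X^2-v^2)/M\ge0$.
- If $X<v$, then $u\le X<\sqrt3u$ and $M\le X^2+3u^2\le4Xu$. Hence $2/u-4X/M\le1/u$. Also $0<v^2-X^2\le2u^2$, so the bracket is at least $2X-2u\ge0$.

This completes the proof of Theorem 2. ∎

### Appendix B: Construction of Warburg trees

In this appendix and the next, we choose units so that $\omega_a=1$. The letters $c$ and $C$ denote positive constants depending only on $\rho$. All limits are uniform on $E$.

*Step 1: ideal elements.* The transfer matrix of a cylinder depends continuously on the totals $zl$ and $yl$. In a Warburg tree, their prefactors are $l(w_i/a^2+w_e)$ and $2\pi C_m\,la$. These can be given any two positive values by choosing $a$ and $l$. Letting one of them tend to zero gives a pure series impedance or a pure membrane shunt. The same holds for any other frequency law of $z$.

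*Step 2: chains of dividers.* Consider a chain whose $j$th stage has series impedance $\Lambda^jZ_j$ followed by shunt admittance $\Lambda^{-j}Y_j$, with $\operatorname{Re}Z_jY_j\ge0$. By induction from the last stage, the input admittance of stage $j$ is $O(\Lambda^{-j})$. It is therefore negligible in stage $j-1$, and

$$F_T\to\prod_j(1+Z_jY_j)^{-1}\qquad(\Lambda\to\infty).$$

*Step 3: side branches.* Let

$$q(t)=s^{1/2}+s^{-1/2}=2\cosh(t/2+i\pi/4),$$

so that $\operatorname{Re}q=\sqrt2\cosh(t/2)>0$. For a time constant $\tau_j=e^{-t_j}$, put $q_j=q(t-t_j)$. Then $\sqrt s\,q_j=(1+s\tau_j)/\sqrt{\tau_j}$ is a membrane admittance.

Fix $\mu>0$. A neck of impedance $1/(b\sqrt s)$, ending in a head of admittance $b\sqrt s\,q_j/\mu$, has input admittance $b\sqrt s\,q_j/(q_j+\mu)$. Given a finite sum

$$\Phi=\sum_jm_j\frac{q_j}{q_j+\mu},\qquad m_j>0,$$

we can thus build dividers with $Z=1/\sqrt s$ and $Y=\sqrt s\,\Phi/S$. A chain of $S$ of them gives $(1+\Phi/S)^{-S}$, which tends to $e^{-\Phi}$. No denominator of these circuits vanishes on $E$, so Step 1 replaces their elements by true cylinders with arbitrarily small error.

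Thus $\operatorname{Re}\Phi$ is a limit of attenuations of Warburg trees. By Riemann sums, so is

$$A_T(t)=\int_{-T}^Tm(r)\,[1-\mu\varphi(t-r)]\,dr,\qquad\varphi=\operatorname{Re}\frac1{q+\mu}, \tag{B1}$$

for every continuous $m\ge0$. Note that $0<\mu\varphi<1$ and $\varphi(t)\le\sqrt2\,e^{-|t|/2}$.

*Step 4: choice of the density.*

**Lemma 2.** *Let $0<\beta\le1/10$ and $\mu=2\sin\beta$. Let $f$ be real on the real axis and analytic on $|\operatorname{Im}t|\le\pi/2+3\beta$, with $|f|\le Le^{-|\operatorname{Re}t|}$ there. For each $T>0$, there are a function of the form (B1) and a constant $D$ such that, on $E$,*

$$|A_T-D-f|\le C\,\frac L\beta\,e^{-T/2},\qquad 0\le A_T\le\frac{4TL}{\beta^2}.$$

*Proof.* We start from the classical integral

$$\int_{-\infty}^{\infty}\frac{e^{-i\eta w}\,dw}{\cosh w+\cos\theta}=\frac{2\pi\sinh\theta\eta}{\sin\theta\,\sinh\pi\eta}\qquad(0<\theta<\pi).$$

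Take $\theta=\pi/2-\beta$ and $w=t/2$, shift $t$ by $\pm i\pi/2$, and average. No pole is crossed, and we obtain

$$\hat\varphi(\eta)=\frac{2\pi}{\cos\beta}\,\frac{\sinh\big((\pi-2\beta)\eta\big)\cosh(\pi\eta/2)}{\sinh2\pi\eta}\ \ge\ e^{-(\pi/2+2\beta)|\eta|}.$$

The inequality uses $\sinh(b_1\eta)/\sinh(b_2\eta)\ge(b_1/b_2)e^{-(b_2-b_1)|\eta|}$ for $0<b_1<b_2$.

A contour shift gives $|\hat f(\eta)|\le2Le^{-(\pi/2+3\beta)|\eta|}$. The inverse Fourier transform $\psi$ of $\hat f/\hat\varphi$ is therefore real and continuous, with $|\psi|\le L/\beta$ and $\psi*\varphi=f$.

Set $m=(L/\beta-\psi)/\mu$. Since $\mu\ge\beta$, we have $0\le m\le2L/\beta^2$, which gives the second estimate. Moreover, $\mu\,m*\varphi$ equals a constant minus $f$. The part of this convolution coming from $|r|>T$ is at most $C(L/\beta)e^{-T/2}$ on $E$, which gives the first estimate. ∎

*Proof of Theorem 3.* By the Weierstrass theorem, $-\ln H$ is within $\varepsilon/3$ on $E$ of a function $f=P(t)e^{-t^2}$, with $P$ a real polynomial. Apply Lemma 2 with $\beta=1/10$, taking $T$ so large that the error is below $\varepsilon/3$. Approximate $A_T$ within $\varepsilon/3$ by a Warburg tree, and take $G=e^D$. ∎

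### Appendix C: The attenuation required for $N$ resonances

We use Zolotarev's extremal function for the intervals $E$ and $-E$ (see [11, §§50–51] and [12, Eq. (3.1), Cor. 3.2 and Thm. 3.3]). For each $n\ge1$, there are distinct points $\Omega_j\in E$ such that

$$B_n(\omega)=\prod_{j=1}^n\frac{\Omega_j-\omega}{\Omega_j+\omega}$$

takes the values $+\epsilon_n,-\epsilon_n,\dots$ at $n+1$ successive points of $E$, where

$$\epsilon_n=\max_E|B_n|,\qquad e^{-\gamma n/2}\le\epsilon_n\le2e^{-\gamma n/2}. \tag{C1}$$

We also need an elementary bound. If $\arg\omega=\theta$ and $\chi=|\cos\theta|<1$, then $2\Omega_j|\omega|\le\Omega_j^2+|\omega|^2$ gives

$$\Big(\frac{1-\chi}{1+\chi}\Big)^{n/2}\le|B_n(\omega)|\le\Big(\frac{1+\chi}{1-\chi}\Big)^{n/2}. \tag{C2}$$

In addition, $|B_n|\le1$ when $\operatorname{Re}\omega\ge0$.

*Proof of Theorem 5(a).* The argument adapts the Blaschke-product method used for widths of classes of analytic functions [13].

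The attenuation extends analytically to $\operatorname{Re}\omega>0$ as $A=\frac12[\Psi(i\omega)+\Psi(-i\omega)]$. For $\arg\omega=\theta$ we have $|\omega^2+b^2|\ge(|\omega|^2+b^2)\cos\theta$. The kernels (7) satisfy

$$\omega\frac{dk}{d\omega}=2k\Big(\frac{b_1^2}{\omega^2+b_1^2}-\frac{\omega^2}{\omega^2+b_2^2}\Big),$$

with the last term absent for the second kernel. Hence

$$\Big|\omega\frac{dA}{d\omega}\Big|\le\frac{4A(|\omega|)}{\cos^3\theta}.$$

Let $A_*=\min_EA$. By (8), $A(r)\le CA_*(r^2+r^{-2})$ for all $r>0$. On the sector $\Sigma=\{\cos\arg\omega\ge1/(2N)\}$, it follows that

$$f(\omega):=\frac{\omega^3}{(1+\omega)^5}\frac{dA}{d\omega}\qquad\text{satisfies}\qquad|f|\le\frac{CN^3A_*}{1+|\omega|}.$$

Take $n=2N-1$. On $\partial\Sigma$, (C2) gives $|B_n|\ge(n/(n+2))^{n/2}\ge1/e$. For $\omega\in E$, the residue theorem yields

$$f(\omega)-R(\omega)=\frac{B_n(\omega)}{2\pi i}\int_{\partial\Sigma}\frac{f(w)\,dw}{B_n(w)\,(w-\omega)} .$$

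Here $R$ comes from the residues at the $\Omega_j$. It is a real polynomial of degree at most $n-1$, divided by $\prod_j(\Omega_j+\omega)$. The arcs at $0$ and $\infty$ contribute nothing, by the bound on $f$. Since $|w-\omega|\ge c(1+|w|)$ on $\partial\Sigma$, we obtain

$$|f-R|\le CN^3A_*\epsilon_n\quad\text{on }E.$$

By the mean value theorem, $N$ resonances of depth $\delta$ give $2N=n+1$ points of $E$ at which $f$ alternates in sign with $|f|\ge c\delta$. If $CN^3A_*\epsilon_n<c\delta$, then $R$ also alternates strictly in sign at these points. It is then nonzero and has $n$ zeros, which its degree forbids. Hence $A_*\ge c\delta/(N^3\epsilon_n)$, and (C1) proves (a). ∎

*Proof of Theorem 5(b).* Take $n=2N$, $\beta=1/(10n)$ and

$$f(t)=\frac{\delta}{\epsilon_n}\,e^{(\ln\omega_b)^2-t^2}\,B_n(e^t).$$

At the $2N+1$ alternation points of $B_n$, the function $f$ has signs $+,-,\dots,+$ and modulus at least $\delta$.

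By (C2) and the bound on the right half-plane, $|B_n(e^t)|\le C$ for $|\operatorname{Im}t|\le\pi/2+3\beta$. Lemma 2 therefore applies with $L=C\delta/\epsilon_n\le C\delta e^{\gamma N}$. Choosing $T=CN$ with $C$ large enough makes its error at most $\delta/4$.

Now take a Warburg tree whose attenuation is within $\delta/4$ of $A_T$ on $E$. Then $|A-D-f|\le\delta/2$, so the tree has $N$ resonances of depth $\delta$. Finally,

$$\max_EA\le\frac{4TL}{\beta^2}+\frac\delta4\le C\delta N^3e^{\gamma N}.\qquad∎$$

## References

[1] Koch, C. (1984) Cable theory in neurons with active, linearized membranes. *Biol. Cybern.* **50**: 15–33.

[2] Hutcheon, B. and Yarom, Y. (2000) Resonance, oscillation and the intrinsic frequency preferences of neurons. *Trends Neurosci.* **23**: 216–222.

[3] Bédard, C. and Destexhe, A. (2013) Generalized cable theory for neurons in complex and heterogeneous media. arXiv:1304.5674.

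[4] Bédard, C. and Destexhe, A. (2014) Generalized cable formalism to calculate the magnetic field of single neurons and neuronal populations. arXiv:1407.2480.

[5] Lazarevich, I.A. and Kazantsev, V.B. (2013) Dendritic signal transmission induced by intracellular charge inhomogeneities. arXiv:1308.0821.

[6] Gomes, J.-M. et al. (2016) Intracellular impedance measurements reveal non-ohmic properties of the extracellular medium around neurons. *Biophys. J.* **110**: 234–246.

[7] Barbour, B. (2016) Analysis of claims that the brain extracellular impedance is high and non-resistive. arXiv:1612.08457.

[8] Guillemin, E.A. (1949) Synthesis of RC-networks. *J. Math. and Phys.* **28**: 22–42.

[9] Fialkow, A. and Gerst, I. (1951) The transfer function of an R-C ladder network. *J. Math. and Phys.* **30**: 49–72.

[10] Schilling, R.L., Song, R. and Vondraček, Z. (2012) *Bernstein Functions: Theory and Applications* (2nd ed.). De Gruyter, Berlin.

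[11] Akhiezer, N.I. (1990) *Elements of the Theory of Elliptic Functions.* American Mathematical Society, Providence, RI.

[12] Beckermann, B. and Townsend, A. (2017) On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38**: 1227–1248. Numbering as in arXiv:1609.09494.

[13] Fisher, S.D. and Micchelli, C.A. (1980) The $n$-width of sets of analytic functions. *Duke Math. J.* **47**: 789–801.
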